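# THE RATE 1/N FOR LIPSCHITZ MONOTONE VARIATIONAL INEQUALITIES CHARACTERIZES 2-UNIFORMLY CONVEX RENORMABILITY AMONG BANACH SPACES ISOMORPHIC TO THEIR $\ell_r$-SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a Banach space isomorphic to $\ell_r(E)$ for some $1<r<\infty$, for example $L_r[0,1]$ or any Bochner space $L_r([0,1];F)$. We prove that Lipschitz monotone variational inequalities on bounded subsets of $E$ can be solved with gap $O(1/N)$ after $N$ operator evaluations if and only if $E$ has an equivalent 2-uniformly convex norm. When such a space is superreflexive, we determine the optimal rate up to constant factors, for deterministic and randomized methods alike. It is $t_N(E)^2$, where $t_N(E)$ is the supremum of the step lengths of dyadic trees of height $N$ in the unit ball. In $L_p[0,1]$, $2<p<\infty$, this is $N^{-2/p}$. Rates such as $(\log\log N)/N$ also occur. The main tool is a new dimension-free inequality for a weighted running minimum. In $p$-uniformly convex and uniformly smooth spaces, we also attain the rate $O(t_N(E)^2)$ by a sequence that converges strongly to a common solution of the variational inequality and a relatively nonexpansive fixed point problem, provided one exists.

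**Keywords.** Dyadic tree; Extragradient method; Oracle complexity; Uniform convexity; Variational inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$ be monotone on $C$ and Lipschitz on $E$. The variational inequality problem (VIP) asks for $x\in C$ such that
$$\langle Ax,w-x\rangle\ge0,\quad\forall\,w\in C. \tag{1.1}$$
Its solution set is denoted by $VI(C,A)$. When $C$ is bounded, the usual measure of the error of $x\in C$ is
$$\operatorname{Gap}(x)=\sup_{w\in C}\langle Aw,x-w\rangle,$$
which is nonnegative and vanishes exactly on $VI(C,A)$.

In Hilbert spaces, (1.1) is solved by the extragradient method [2] and its subgradient variant [3]. Averaged extragradient iterates have gap $O(1/N)$ after $N$ evaluations of $A$ [7], and this order is optimal; see [8]. Many Banach space versions of these methods, such as [4, 5, 6], assume that the space is 2-uniformly convex. The strongly convex distance-generating function in [7] plays the same role.

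This assumption excludes $L_p$ for $p>2$. Adamu, Chidume, Kitkuan and Kumam [1] sought to remove it. They developed inequalities for generalized projections in $p$-uniformly convex spaces and proposed a constant-step method for finding a solution of (1.1) that is also a fixed point of a relatively nonexpansive map.

**Remark 1.1.** The proof of [1, Theorem 3.1] bounds a product $ab$ of two step lengths by $(a^p+b^p)/2$. For $p>2$, this fails when $a=b$ is small. For $p=2$, it is the estimate that yields the rate $O(1/N)$. We do not use that theorem.

This raises two questions. Can a different inequality, or a different method, recover the Hilbert space rate without 2-uniform convexity? If not, which geometric quantity determines the best rate?

We answer both for *divisible* spaces, by which we mean spaces isomorphic to $\ell_r(E)$ for some $1<r<\infty$. For these spaces we prove the following.

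- If $E$ is superreflexive, the optimal gap after $N$ evaluations has the exact order $t_N(E)^2$, where $t_N$ is the tree modulus of Definition 2.2. If $E$ is not superreflexive, no polynomial rate is possible (Theorem 3.1).
- The rate $O(1/N)$ is attainable if and only if $E$ has an equivalent 2-uniformly convex norm. For deterministic methods, this remains true when the constant in $O(1/N)$ may depend on the operator (Theorem 3.2).

The upper bound $O(t_N(E)^2)$ holds in every Banach space. Theorem 3.3 combines it, for bounded $C$, with the strong convergence sought in [1]. Throughout, we count evaluations of the operators and place no limit on other computation.

The closest earlier lower bounds are those of Guzmán and Nemirovski [9] for smooth convex minimization over $\ell_p$-balls. For $2<p<\infty$ they have order $N^{-1-2/p}$, which is smaller than $1/N$, so they cannot separate $L_p$ from Hilbert space for (1.1). The lower bounds for saddle problems and monotone operators in [8, 10] use affine operators that are Lipschitz in the Euclidean norm. Methods for $\ell_p$ geometry with $p>2$ appear in [11, 12]. Srebro, Sridharan and Tewari [13] related online regret to martingale type, but the adversary in online learning need not answer according to one Lipschitz monotone operator.

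The main difficulty is that a space can fail to be 2-uniformly convex by an arbitrarily slowly growing factor. A lower bound that loses even a logarithm therefore cannot give Theorem 3.2; see Example 4.2. Lemma 3.1 provides a family of operators whose constants do not depend on the dimension at all. We combine it with the known technique of hiding a chain of coordinates from the method [14, 15]. Our upper bound combines an extragradient step with the tree argument of Littlestone [16] and the accuracy certificates of [17].

## 2. Preliminaries

All Banach spaces are real and nonzero. We write $B_E$ for the closed unit ball, $B(x,\rho)$ for a closed ball, and $\mathbf 1=(1,\dots,1)\in\mathbb R^n$. For every Banach space $F$ and $1<r<\infty$, the spaces $\ell_r(F)$ and $L_r([0,1];F)$ are divisible.

**Definition 2.1.** Let $C\subset B_E$ be nonempty, closed and convex. An operator $A:E\to E^*$ is *admissible* if it is monotone on $C$ and 1-Lipschitz on $E$. A *deterministic method* knows $C$, chooses each query point in $E$ as an arbitrary function of the previous answers, and outputs $\hat x_N\in C$ after $N$ evaluations of $A$. Put
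$$\mathcal R_N(E)=\sup_C\ \inf_{\text{methods}}\ \sup_{A\text{ admissible}}\operatorname{Gap}(\hat x_N).$$
A *randomized method* is a random choice of a deterministic one. Using the expected gap defines $\mathcal R_N^{\rm ran}(E)\le\mathcal R_N(E)$.

For $L$-Lipschitz operators and sets contained in a ball of radius $R$, these quantities are multiplied by $LR^2$.

**Definition 2.2.** An *$\varepsilon$-tree of height $n$* is a family of points $x_s$, indexed by the sign sequences $s$ of length at most $n$, such that
$$x_{(s,\pm1)}=x_s\pm d_s\quad\text{and}\quad\|d_s\|\ge\varepsilon$$
whenever $s$ has length less than $n$. Its *root* is $x_\emptyset$. The *tree modulus* $t_n=t_n(E)$ is the supremum of those $\varepsilon$ for which $B_E$ contains such a tree.

The sequence $t_n$ is positive and nonincreasing. Adding $m$ copies of a tree, each scaled by $1/m$, and traversing them one after another gives
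$$t_{mn}\ge t_n/m. \tag{2.1}$$

**Definition 2.3.** For $p\geq2$, a norm is *$p$-uniformly convex* if its modulus of convexity is at least a positive multiple of $\varepsilon^p$. Equivalently [20, 21], there is $c>0$ such that
$$\|x\|^p+c\|d\|^p\le\tfrac12\big(\|x+d\|^p+\|x-d\|^p\big),\quad\forall\,x,d. \tag{2.2}$$

Averaging (2.2) along a tree gives $t_n\le(cn)^{-1/p}$.

**Lemma 2.1** (James [19], Pisier [20])**.** *The following are equivalent: $E$ is superreflexive; $t_n(E)\to0$; $E$ has an equivalent $p$-uniformly convex norm for some $2\le p<\infty$.*

**Lemma 2.2** (see Xu [21])**.** *Let $2<p<\infty$, $q=p/(p-1)$, and let $J:\ell_p^n\to\ell_q^n$ be the normalized duality map. Then $\langle Jz-Jz',z-z'\rangle\ge(q-1)\|Jz-Jz'\|_q^2$.*

In a smooth $p$-uniformly convex space, let $J_p$ be the derivative of $\|\cdot\|^p/p$, and put
$$\phi_p(x,y)=\|x\|^p-p\langle J_py,x\rangle+(p-1)\|y\|^p.$$
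The generalized projection $\Pi_Cx$ minimizes $\phi_p(\cdot,x)$ over $C$. A map $S$ with fixed point set $F(S)$ is *relatively nonexpansive* if $\phi_p(w,Sx)\le\phi_p(w,x)$ for all $x$ and all $w\in F(S)$, and if $x_k\rightharpoonup x$ and $\|x_k-Sx_k\|\to0$ imply $x\in F(S)$.

**Lemma 2.3** ([1, Lemmas 3.1 and 3.3])**.** *In such a space, there is $d_p>0$ with $d_p\|x-y\|^p\le\phi_p(x,y)$ for all $x,y$. Moreover, $\phi_p(w,\Pi_Cx)+\phi_p(\Pi_Cx,x)\le\phi_p(w,x)$ for $w\in C$.*

## 3. Main Results

We begin with the inequality on which the lower bounds rest.

**Lemma 3.1.** *Let $2<p<\infty$ and $q=p/(p-1)$. There is $c>0$, depending only on $p$, such that for every $n$ there is a map $\pi:[0,\infty)^n\to[0,\infty)^n$ with the following properties.*

(a) *For all $x,x'$,*
$$\langle\pi(x')-\pi(x),x-x'\rangle\ge c\|\pi(x)-\pi(x')\|_q^2+c\langle\pi(x)-\pi(x'),\mathbf 1\rangle^2.$$

(b) *$\pi_j(x)$ depends only on $x_1,\dots,x_j$. It vanishes if $x_j\ge1$, or if $x_j\ge2x_i$ for some $i<j$.*

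(c) *If $\min_ix_i<1/4$, then $\langle\pi(x),\mathbf 1\rangle\ge1/4$.*

*Proof.* The proof has five steps.

**Step 1. Construction on $(0,\infty)^n$.** Let $\lambda\in[1,2]$ be a random variable with $\mathbb P(\lambda\le1+t)=t^{p-2}$ for $0\le t\le1$. Put $R_0=1$ and, for $1\le i\le n$,
$$Z_i=(R_{i-1}-\lambda x_i)_+,\qquad\Delta_i=\mathbb EZ_i,\qquad R_i=R_{i-1}-\Delta_i,$$
$$b_i=\mathbb E[\lambda Z_i],\qquad f_i=\mathbb E[Z_i^2]/R_{i-1}^2.$$
Thus $R_i=\mathbb E\min\{R_{i-1},\lambda x_i\}$ is a smoothed running minimum, and
$$0<R_i\le\min\{R_{i-1},2x_i\},\qquad\Delta_i\le b_i\le2\Delta_i,\qquad f_i\le\Delta_i/R_{i-1}\le1. \tag{3.1}$$
Let $\nu\in(0,1/4]$ be a parameter, to be fixed in Step 3. For $1\le i\le n+1$, set
$$P_i=\sum_{j<i}\frac{f_j}{R_{j-1}},\qquad\theta_i=\sum_{j<i}f_j+R_{i-1}P_i,\qquad\kappa_i=e^{-\nu\theta_i}.$$
Define $\pi_i(x)=\kappa_ib_i$ for $i\le n$. This map is $C^1$, because $\lambda$ has no atoms. The first term of $\theta_i$ will make the constants independent of $n$, and the second will preserve monotonicity.

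By (3.1), $f_j/R_{j-1}\le1/R_j-1/R_{j-1}$. Hence
$$R_{i-1}P_i\le1,\qquad\gamma_i:=\Delta_iP_i\le1. \tag{3.2}$$
In particular, $\theta_i\ge\theta_j-1$ and $\kappa_i\le2\kappa_j$ for $i\ge j$. Since $\sum_{i>j}\Delta_i\le R_{j-1}$, all nonnegative numbers $h_j$ satisfy
$$\sum_i\kappa_i\Delta_i\sum_{j<i}\frac{h_j}{R_{j-1}}\le2\sum_j\kappa_jh_j. \tag{3.3}$$
Comparison with $\int_0^\infty e^{-\nu s}\,ds$, using $f_i\le1$, gives $\sum_i\kappa_if_i\le e^\nu/\nu$. Together with (3.3), this yields
$$\sum_i\kappa_i(f_i+\gamma_i)\le6/\nu. \tag{3.4}$$
Finally, $\theta_{i+1}-\theta_i=f_i(1+R_i/R_{i-1})-\gamma_i$. Therefore
$$-2\nu\kappa_if_i\le\kappa_{i+1}-\kappa_i\le\tfrac54\nu\kappa_i\gamma_i. \tag{3.5}$$

**Step 2. Estimates for one coordinate.** Fix a direction $y\in\mathbb R^n$, and let a dot denote differentiation in that direction. In Steps 2 and 3, the constants $K$ and those implicit in $O(\cdot)$ depend only on $p$, and not on $\nu$.

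Put $a_i=\dot R_i$ and $D_i=\mathbb E[\dot Z_i^2]$. Then $a_0=0$ and
$$\dot Z_i=1_{\{Z_i>0\}}(a_{i-1}-\lambda y_i),\qquad a_{i-1}-a_i=\mathbb E\dot Z_i,\qquad|a_i-a_{i-1}|\le\sqrt{D_i}.$$
It follows that
$$-\dot b_iy_i=\mathbb E[\dot Z_i(\dot Z_i-a_{i-1})]=D_i+a_{i-1}(a_i-a_{i-1})\ge\tfrac12D_i+\tfrac12(a_i^2-a_{i-1}^2). \tag{3.6}$$
Similarly, $b_iy_i=\mathbb E[Z_i(a_{i-1}-\dot Z_i)]=\Delta_ia_i-\operatorname{Cov}(Z_i,\dot Z_i)$. Since $\mathbb E[Z_i^2]\le R_{i-1}\Delta_i$,
$$|b_iy_i-\Delta_ia_i|\le\sqrt{R_{i-1}\Delta_iD_i}. \tag{3.7}$$

Let $v_i=\min\{1,(R_{i-1}/x_i-1)_+\}$. The event $\{Z_i>0\}$ has probability $v_i^{p-2}$. Suppose $v_i>0$ and condition on this event. Then $\lambda=1+v_iT$, where $T$ has the unconditional distribution of $\lambda-1$, and
$$v_i(1-T)/2\le Z_i/R_{i-1}\le v_i.$$
Thus $v_i^p/K\le f_i\le v_i^p$. For the same conditional distribution, minimizing over $y_i$ shows that the mean of $(a_{i-1}-\lambda y_i)^2$ is at least
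$$a_{i-1}^2\,\frac{\operatorname{Var}\lambda}{\mathbb E\lambda^2}\ge\tfrac14a_{i-1}^2v_i^2\operatorname{Var}T.$$
Returning to unconditional expectations, we obtain
$$f_ia_{i-1}^2\le KD_i,\qquad\mathbb P(Z_i>0)\le Kf_i^{1-2/p},\qquad\mathbb E[(\lambda-1)^21_{\{Z_i>0\}}]\le Kf_i. \tag{3.8}$$
These inequalities are trivial when $v_i=0$.

**Step 3. A lower bound for $-\langle\dot\pi,y\rangle$.** Set
$$Q_i=\sum_{j<i}\frac{D_j}{R_{j-1}},\qquad\alpha_i=\sqrt{\gamma_i}\,a_i,\qquad\beta_i=\sqrt{D_i+\Delta_iQ_i}.$$
By (3.3),
$$\sum_i\kappa_i\beta_i^2\le3\sum_i\kappa_iD_i. \tag{3.9}$$
We have $\dot f_j=2\mathbb E[Z_j\dot Z_j]/R_{j-1}^2-2f_ja_{j-1}/R_{j-1}$, so (3.8) gives $|\dot f_j|\le K\sqrt{f_jD_j}/R_{j-1}$. Also,
$$\dot\theta_i-P_ia_{i-1}=\sum_{j<i}\Big[\dot f_j\Big(1+\frac{R_{i-1}}{R_{j-1}}\Big)-\frac{R_{i-1}f_ja_{j-1}}{R_{j-1}^2}\Big].$$
By (3.8) and the Cauchy–Schwarz inequality,
$$|\dot\theta_i-P_ia_{i-1}|\le K\sum_{j<i}\frac{\sqrt{f_jD_j}}{R_{j-1}}\le K\sqrt{P_iQ_i}.$$
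Using (3.2), (3.7) and $|a_i-a_{i-1}|\le\sqrt{D_i}$, we deduce that
$$\sqrt{\Delta_i}\,\dot\theta_i=\sqrt{P_i}\,\big(\alpha_i+O(\beta_i)\big),\qquad\sqrt{P_i}\,b_iy_i=\sqrt{\Delta_i}\,\big(\alpha_i+O(\beta_i)\big). \tag{3.10}$$
If $\Delta_iP_i>0$, multiplying these relations gives
$$\dot\theta_ib_iy_i\ge\tfrac78\alpha_i^2-K_0\beta_i^2, \tag{3.11}$$
where $K_0$ depends only on $p$. If $\Delta_iP_i=0$, then $\alpha_i=0$ and $\dot\theta_ib_i=0$, so (3.11) still holds.

Summation by parts and (3.5) give
$$\sum_i\kappa_i(a_i^2-a_{i-1}^2)=\kappa_{n+1}a_n^2+\sum_i(\kappa_i-\kappa_{i+1})a_i^2\ge\kappa_{n+1}a_n^2-\tfrac54\nu\sum_i\kappa_i\alpha_i^2.$$
Since $\dot\pi_i=\kappa_i\dot b_i-\nu\kappa_ib_i\dot\theta_i$, inequalities (3.6) and (3.11) imply
$$-\langle\dot\pi,y\rangle\ge\tfrac12\sum_i\kappa_iD_i+\tfrac12\kappa_{n+1}a_n^2+\tfrac\nu4\sum_i\kappa_i\alpha_i^2-\nu K_0\sum_i\kappa_i\beta_i^2.$$
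Fix $\nu=\min\{1/4,1/(12K_0)\}$. By (3.9),
$$-\langle\dot\pi,y\rangle\ge\tfrac\nu4W,\qquad W:=\kappa_{n+1}a_n^2+\sum_i\kappa_i(\alpha_i^2+\beta_i^2). \tag{3.12}$$

**Step 4. We show that $\|\dot\pi\|_q+|\langle\dot\pi,\mathbf 1\rangle|\le K\sqrt W$.** The constants may now involve $\nu$, which depends only on $p$.

By (3.1) and (3.10), $b_i|\dot\theta_i|\le K\sqrt{\gamma_i}(|\alpha_i|+\beta_i)$. Hence (3.4) gives
$$\sum_i\kappa_ib_i|\dot\theta_i|\le K\sqrt W.$$
It remains to treat the vector $(\kappa_i\dot b_i)$. By (3.8) and $\kappa_i\le1$,
$$\kappa_i|\dot b_i|\le2\kappa_i\sqrt{\mathbb P(Z_i>0)D_i}\le K(\kappa_iD_i)^{1/2}(\kappa_if_i)^{1/2-1/p}.$$
Since $1/q=1/2+(1/2-1/p)$, Hölder's inequality and (3.4) bound its $\ell_q$-norm by $K\sqrt W$.

For its coordinate sum, write $\dot b_i=a_{i-1}-a_i+\mathbb E[(\lambda-1)\dot Z_i]$. By (3.8), the last term is $O(\sqrt{f_iD_i})$. Moreover,
$$\sum_i\kappa_i(a_{i-1}-a_i)=\sum_i(\kappa_{i+1}-\kappa_i)a_i-\kappa_{n+1}a_n.$$
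We have $f_i|a_i|\le K\sqrt{f_iD_i}$ and $\gamma_i|a_i|=\sqrt{\gamma_i}|\alpha_i|$. Thus (3.5) and (3.4) yield
$$\Big|\sum_i\kappa_i\dot b_i\Big|\le\kappa_{n+1}|a_n|+K\sum_i\kappa_i\big(\sqrt{f_iD_i}+\sqrt{\gamma_i}|\alpha_i|\big)\le K\sqrt W.$$

**Step 5. Conclusion.** Steps 3 and 4 give
$$-\langle\dot\pi,y\rangle\ge c\|\dot\pi\|_q^2+c\langle\dot\pi,\mathbf 1\rangle^2.$$
Integration along the segment from $x'$ to $x$ and Jensen's inequality prove (a) on $(0,\infty)^n$. Property (b) follows from the construction and (3.1), since $b_j=0$ when $x_j\ge R_{j-1}$.

If $\min_ix_i<1/4$, there is a first index $l$ with $R_l\le1/2$. For $i\le l$, we have $\sum_{j<i}f_j\le2(1-R_{i-1})\le1$. Hence $\theta_i\le2$ and $\kappa_i\ge1/2$, so
$$\sum_i\pi_i\ge\tfrac12(1-R_l)\ge\tfrac14.$$

By (a), $\pi$ is Lipschitz and extends continuously to $[0,\infty)^n$. Approximating $x$ by $(x_i+2^i\delta)_i$, $\delta\downarrow0$, shows that all three properties persist. □

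**Lemma 3.2.** *Let $p,q$ be as in Lemma 3.1. There is $c_p>0$ such that, for every $n$, there is a map $G:\mathbb R^n\to[0,\infty)^n$ with the following properties.*

(a) *$\langle G(x')-G(x),x-x'\rangle\ge c_p\|G(x)-G(x')\|_q^2$ for all $x,x'$.*

(b) *$G_j(x)=0$ if $x_j\ge1$, and $\langle G(x),\mathbf 1\rangle\ge1/4$ if $\min_ix_i\le1/8$.*

(c) *Fix $i$. On the set where $0\le2x_i\le x_j$ for all $j>i$, the vector $G(x)$ depends only on $x_1,\dots,x_i$, and $G_j(x)=0$ for $j>i$.*

*Proof.* The vector $J(z_+)$ is nonnegative and has the same support as $z_+$. Lemma 2.2 therefore gives
$$\langle J(z_+)-J(z'_+),z-z'\rangle\ge(q-1)\|J(z_+)-J(z'_+)\|_q^2. \tag{3.13}$$
In particular, $\tau\mapsto\langle J((-x-\tau\mathbf 1)_+),\mathbf 1\rangle$ is continuous, nonnegative and nonincreasing. There is thus a unique $\tau=\tau(x)\ge0$ such that
$$\tau=\langle\sigma,\mathbf 1\rangle,\qquad\sigma=\sigma(x):=J\big((-x-\tau\mathbf 1)_+\big).$$
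Since $\tau\ge\|\sigma\|_q=\|(-x-\tau\mathbf 1)_+\|_p$, we have $x+2\tau\mathbf 1\ge0$. With $c$ from Lemma 3.1, define
$$G(x)=\pi(x+2\tau\mathbf 1)+K\sigma,\qquad K=\max\{4,1/c\}.$$

Let $\delta$ denote the difference of a quantity at $x$ and at $x'$, with $\pi$ evaluated at the shifted points. Lemma 3.1(a) and (3.13) give
$$-\langle\delta\pi,\delta x\rangle\ge c\|\delta\pi\|_q^2+c\langle\delta\pi,\mathbf 1\rangle^2+2\,\delta\tau\,\langle\delta\pi,\mathbf 1\rangle\ge c\|\delta\pi\|_q^2-(\delta\tau)^2/c,$$
$$-\langle\delta\sigma,\delta x\rangle\ge(q-1)\|\delta\sigma\|_q^2+(\delta\tau)^2.$$
Adding $K$ times the second inequality to the first proves (a).

The first part of (b) is immediate. For the second, either $K\tau\ge1/4$, or $\tau<1/16$ and Lemma 3.1(c) applies.

On the set in (c), $\tau$ and $\sigma$ depend only on the coordinates before $i$, and $\sigma_j=0$ for $j\ge i$. If $\tau=0$, apply Lemma 3.1(b). If $\tau>0$, then $x_l<-\tau$ for some $l<i$. Hence $2(x_l+2\tau)<2\tau\le x_j+2\tau$ for $j>i$, and Lemma 3.1(b) applies again. □

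We now place $G$ in a divisible space. Put $\Theta_n=t_n(E)^2$ if $E$ is superreflexive. Otherwise, fix any $\delta\in(0,1)$ and put $\Theta_n=n^{-\delta}$.

**Lemma 3.3.** *Let $E$ be divisible. There is $c>0$, depending only on $E$ and, where applicable, on $\delta$, with the following property. For all $n\ge2$ and $\rho\in(0,1]$, there are a finitely valued random sequence $\omega=(\omega_1,\dots,\omega_n)$, points $u_\omega\in\rho B_E$, operators $A_\omega:E\to E^*$, and sets $H_k\subset B_E$ depending only on $\omega_1,\dots,\omega_k$, such that:*

(a) *$A_\omega u_\omega=0$ and $\langle A_\omega x-A_\omega x',x-x'\rangle\ge\|A_\omega x-A_\omega x'\|^2$ on $E$;*

(b) *$\mathbb P(z\notin H_k\mid\omega_1,\dots,\omega_{k-1})\le1/(2n^2)$ for every $z\in B_E$;*

(c) *on $H_k\cap\dots\cap H_n$, the operator $A_\omega$ agrees with a map $A^{(k)}:E\to E^*$ depending only on $\omega_1,\dots,\omega_k$;*

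(d) *if $z\in H_n$ and $y=z+(u_\omega-z)/32$, then $\langle A_\omega y,y-u_\omega\rangle\ge c\rho^2\Theta_n$.*

*Proof.* Let $U=(U_j)_{j\ge1}:E\to\ell_r(E)$ be an isomorphism with $\|U\|\le1$, and put $\Lambda=\|U^{-1}\|$.

**Step 1. The functionals.** Let $\varepsilon=\rho t_n/(2\Lambda)$, and choose an $\varepsilon$-tree $(x_s)$ of height $n$ in $(\rho/\Lambda)B_E$. Choose $d_s^*\in E^*$ with $\langle d_s^*,d_s\rangle=2$ and $\|d_s^*\|\le2/\varepsilon$.

Let $m$ be a large multiple of $2^n$. Choose $\omega$ uniformly among the $n\times m$ sign matrices in which all $2^n$ possible columns occur equally often. Its rows are $\omega_1,\dots,\omega_n$. Write $s(k,j)=(\omega_1(j),\dots,\omega_{k-1}(j))$, and define
$$g_k(x)=m^{1/r-1}\sum_{j=1}^m\omega_k(j)\langle d^*_{s(k,j)},U_jx\rangle,\qquad u_\omega=U^{-1}\big(m^{-1/r}x_{s(n+1,j)}\big)_{j\le m},$$
where the last sequence is extended by zeros. Then $\|g_k\|\le2/\varepsilon$ and $\|u_\omega\|\le\rho$. Each node of a tree is the average of the leaves descending from it, so $g_k(u_\omega)=2$.

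**Step 2. A summability estimate.** We find $p>2$ and $K$, independent of $n,m,\rho$, such that
$$\|(g_k(x))_k\|_p\le M\|x\|,\qquad M=K\rho^{-1}\Theta_n^{-1/2}. \tag{3.14}$$
If $E$ is not superreflexive, then $\inf_nt_n>0$ by Lemma 2.1. In this case, take $p=2/\delta$ and use $\|g_k\|\le2/\varepsilon$.

If $E$ is superreflexive, then $\ell_r(E)\cong E$ has an equivalent norm $|\cdot|$ satisfying (2.2) with some exponent $p_0$ and constant $c_0$. On $\ell_r^m(E)$, replace $|y|^{p_0}$ by its average over all permutations of the $m$ coordinates. This preserves (2.2) and the equivalence constants.

For $0\le k\le n$, let $T_k$ average the coordinates whose columns agree in the first $k$ rows. It is an average of permutations, hence a contraction for $|\cdot|$. Consequently, $|T_{k-1}y|\le|(T_{k-1}y+T_ky)/2|$, and (2.2) gives
$$2^{1-p_0}c_0\,|T_ky-T_{k-1}y|^{p_0}\le|T_ky|^{p_0}-|T_{k-1}y|^{p_0}.$$
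As a functional of $y=(U_jx)_{j\le m}$, the expression $g_k(x)$ is unchanged by $T_k$ and vanishes on the range of $T_{k-1}$. Thus
$$|g_k(x)|\le(2/\varepsilon)\|T_ky-T_{k-1}y\|.$$
Summing over $k$ proves (3.14) with exponent $p_0$, and hence with $p=p_0+1$.

**Step 3. The sets $H_k$.** Put $\eta=4^{-n-3}$ and $H_k=\{z\in B_E:|g_k(z)|\le\eta\}$. Given the earlier rows, the restrictions of $\omega_k$ to the classes $\{j:s(k,j)=s\}$ are independent uniformly chosen sign vectors with sum zero. Such a vector $\sigma$ of length $l\ge2$ satisfies
$$\mathbb E\Big(\sum_j\sigma_jh_j\Big)^2=\frac l{l-1}\sum_j(h_j-\bar h)^2\le2\sum_jh_j^2,$$
where $\bar h$ is the mean of the $h_j$. Hence, for $z\in B_E$,
$$\mathbb E[g_k(z)^2\mid\omega_1,\dots,\omega_{k-1}]\le8\varepsilon^{-2}m^{2/r-2}\sum_{j\le m}\|U_jz\|^2\le8\varepsilon^{-2}\max\{m^{2/r-2},m^{-1}\}.$$
Since $r>1$, Chebyshev's inequality proves (b) for sufficiently large $m$.

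**Step 4. The operator.** With $G$ from Lemma 3.2, define
$$\xi_k(x)=g_k(x)+4^k\eta,\qquad A_\omega x=-\frac{c_p}{M^2}\sum_{k=1}^nG_k(\xi(x))\,g_k.$$
By duality, (3.14) gives $\|\sum_kh_kg_k\|\le M\|h\|_q$. Together with Lemma 3.2(a), this proves the inequality in (a). Since $\xi_k(u_\omega)\ge2$, we also have $A_\omega u_\omega=0$.

If $z\in H_k\cap\dots\cap H_n$, then $0\le2\xi_k(z)\le\min\{1,\xi_j(z)\}$ for $j>k$. By Lemma 3.2(c), $A_\omega z$ equals
$$A^{(k)}z:=-\frac{c_p}{M^2}\sum_{j\le k}G_j\big(\xi_1(z),\dots,\xi_k(z),1,\dots,1\big)g_j.$$
This proves (c).

For the point $y$ in (d), $\xi_n(y)\le1/16+(4^n+1)\eta\le1/8$. Also, $G_k(\xi(y))>0$ implies $\xi_k(y)<1$. Lemma 3.2(b) now gives
$$\langle A_\omega y,y-u_\omega\rangle=\frac{c_p}{M^2}\sum_kG_k(\xi(y))\big(\xi_k(u_\omega)-\xi_k(y)\big)\ge\frac{c_p}{4M^2},$$
which proves (d). □

The next lemma gives the matching method, in an arbitrary Banach space.

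**Lemma 3.4.** *Let $A$ be admissible. Let $V_0\subset C$ be nonempty, convex and contained in a ball of radius $\rho>0$, and let $\psi$ be a known bounded convex function on $V_0$. With at most $2n$ evaluations of $A$ in $V_0$, one can find $\bar y\in V_0$ such that*
$$\langle Aw,\bar y-w\rangle+\psi(\bar y)-\psi(w)\le36\rho^2t_n^2,\quad\forall\,w\in V_0.$$

*Proof.* Put $\varepsilon=2\rho t_n$. Every $\varepsilon$-tree in $V_0$ has height less than $n$. While $V_k\ne\emptyset$, let $x_k$ be the root of a tallest $\varepsilon$-tree in $V_k$. Let $y_k$ minimize $\langle Ax_k,\cdot\rangle+\psi$ over $V_0\cap B(x_k,2\varepsilon)$ to within $\varepsilon^2$. Set
$$h_k(w)=\langle Ay_k,y_k-w\rangle+\psi(y_k)-\psi(w)-9\varepsilon^2,\qquad V_{k+1}=\{w\in V_k:h_k(w)>0\}.$$
Each $h_k$ is concave, so each $V_k$ is convex. For $w\in V_0\cap B(x_k,2\varepsilon)$,
$$h_k(w)\le\varepsilon^2+\|Ay_k-Ax_k\|\,\|y_k-w\|-9\varepsilon^2\le0.$$
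Thus $V_{k+1}$ misses $B(x_k,2\varepsilon)$.

Suppose that $V_{k+1}$ contained an $\varepsilon$-tree as tall as the one rooted at $x_k$. Joining the two trees at the midpoint of their roots would give a taller $\varepsilon$-tree in $V_k$, which is impossible. Hence $V_l=\emptyset$ for some $l\le n$.

The convex set of vectors in $\mathbb R^l$ dominated by $(h_k(w))_{k<l}$ for some $w\in V_0$ therefore misses the open positive orthant. Separation gives weights $\mu_k\ge0$ with sum one such that $\sum_k\mu_kh_k\le0$ on $V_0$. These weights can be chosen from the observed answers. Take $\bar y=\sum_k\mu_ky_k$, and use the monotonicity of $A$ and the convexity of $\psi$. □

**Theorem 3.1.** *Let $N\ge2$.*

(i) *For every Banach space $E$, $\mathcal R_N(E)\le324\,t_N(E)^2$.*

(ii) *If $E$ is divisible and superreflexive, there is $c_E>0$, independent of $N$, such that*
$$c_E\,t_N(E)^2\le\mathcal R_N^{\rm ran}(E)\le\mathcal R_N(E)\le324\,t_N(E)^2.$$

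(iii) *If $E$ is divisible and not superreflexive, then for every $\delta\in(0,1)$ there is $c_{E,\delta}>0$ such that $\mathcal R_N^{\rm ran}(E)\ge c_{E,\delta}N^{-\delta}$.*

*The lower bounds hold for $C=B_E$ and operators that are inverse strongly monotone on $C$ and have a zero there.*

*Proof.* For (i), apply Lemma 3.4 with $V_0=C$, $\rho=1$, $\psi=0$ and $n=\lfloor N/2\rfloor$. Since $N\le3n$, (2.1) gives $t_n\le3t_N$.

For (ii) and (iii), apply Lemma 3.3 with $n=N+1$ and $\rho=1$. The radial retraction $Qx=x/\max\{1,\|x\|\}$ is 2-Lipschitz, so $A=\frac12A_\omega\circ Q$ is admissible for $C=B_E$.

Fix a deterministic method. Simulate it by answering its $i$-th query with $\frac12A^{(i)}z_i$, where $z_i$ is the image of that query under $Q$. Let $z_n$ be its output. Each $z_i$ depends only on $\omega_1,\dots,\omega_{i-1}$. By Lemma 3.3(b), with probability at least $1/2$,
$$z_i\in H_k\quad\text{for all }1\le i\le k\le n.$$
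On this event, Lemma 3.3(c) shows that the simulation is the actual run on $A$.

Let $y=z_n+(u_\omega-z_n)/32\in C$. Since $z_n-y=(y-u_\omega)/31$, on the same event we have
$$\operatorname{Gap}(z_n)\ge\tfrac1{62}\langle A_\omega y,y-u_\omega\rangle\ge\tfrac c{62}\Theta_{N+1}\ge\tfrac c{248}\Theta_N.$$
The distribution of $\omega$ does not depend on the method. Averaging over the random choice of a deterministic method proves the lower bounds. □

To identify the spaces with rate $1/N$, we need a renorming lemma. A closely related endpoint result is due to García-Lirola and Raja [18]. We give a direct proof of the form needed here, following the martingale approach of [20].

**Lemma 3.5.** *If $E$ is divisible and $t_n(E)=O(n^{-1/2})$, then $E$ has an equivalent 2-uniformly convex norm.*

*Proof.* By divisibility, $t_n(\ell_r(E))\le Kn^{-1/2}$ for some $K$. Fix $\varepsilon\in(0,1)$ and $n\geq1$. Consider martingales $(M_j)_{j\le n}$ on $\{\pm1\}^n$, for the coordinate filtration, with values in $B_E$. Require their increments to have norm at least $\varepsilon$ up to a stopping time $T\le n$, and to vanish afterwards. Let $h_n(x)$ be the supremum of $\mathbb ET$ subject to $M_0=x$, and put $H=\sup_xh_n(x)\in[1,n]$.

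Conditioning at time $k$ gives $\mathbb E(T-k)_+\le H\,\mathbb P(T>k)$. Choose a martingale with $\mathbb ET\ge3H/4$, and take $k=\lfloor H/2\rfloor$. Then $\mathbb P(T>k)\ge1/4$, so its first $k+1$ increments have $L_r$-norm at least $\varepsilon/4$. The functions
$$\sigma\mapsto M_j(s_1\sigma_1,\dots,s_j\sigma_j),\qquad s\in\{\pm1\}^j,\quad j\le k+1,$$
form an $\varepsilon/4$-tree in the unit ball of $L_r(\{\pm1\}^n;E)$. This space embeds isometrically in $\ell_r(E)$. Hence $H\le2(k+1)\le32K^2\varepsilon^{-2}$.

It follows that $h=\sup_nh_n$ is even, that $0\le\varepsilon^2h\le32K^2$, and that
$$h(x)\ge1+\tfrac12\big(h(x+d)+h(x-d)\big)\quad\text{if }x\pm d\in B_E,\ \|d\|\ge\varepsilon.$$
With $l=\lfloor\|d\|/\varepsilon\rfloor$, the sequence $h(x+id/l)+i^2$, $-l\le i\le l$, is therefore concave. Thus the term $1$ in the last inequality can be replaced by $l^2$.

Take a pointwise cluster point of $-\varepsilon^2h$ as $\varepsilon\to0$, and subtract its value at zero. We obtain a bounded even function $\Phi$ on $B_E$ with $\Phi(0)=0$ and
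$$\Phi(x)+\|d\|^2\le\tfrac12\big(\Phi(x+d)+\Phi(x-d)\big)\quad\text{if }x\pm d\in B_E.$$
Being bounded and midpoint convex, $\Phi$ is convex and Lipschitz on $\frac34B_E$. Also, $\Phi(x)\ge\|x\|^2$. Hence $V=\{\Phi\le1/4\}$ lies in $\frac12B_E$ and is the unit ball of an equivalent norm.

If $x\pm d\in V$, then $\Phi(x)\le1/4-\|d\|^2$. The Lipschitz bound gives $(1+c\|d\|^2)x\in V$ for a fixed $c\in(0,1]$. The new norm therefore has modulus of convexity of power type 2. □

**Theorem 3.2.** *For a divisible Banach space $E$, the following are equivalent.*

(i) *$E$ has an equivalent 2-uniformly convex norm.*

(ii) *$\mathcal R_N(E)=O(1/N)$.*

(iii) *$\mathcal R_N^{\rm ran}(E)=O(1/N)$.*

(iv) *There is a deterministic method for $C=B_E$, producing an output $\hat x_N$ after each number $N$ of evaluations, such that $\sup_NN\operatorname{Gap}(\hat x_N)<\infty$ for each admissible operator.*

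*Proof.* If (i) holds, then $t_N=O(N^{-1/2})$. Theorem 3.1(i) gives (ii), and hence (iii). Restarting that method with budgets $2,4,8,\dots$ gives (iv).

Suppose that (i) fails. Then $\sup_nn\Theta_n=\infty$, by Lemma 3.5 if $E$ is superreflexive and by definition otherwise. Theorem 3.1 rules out (ii) and (iii). To rule out (iv), we construct a single operator against a given method.

Use $U_j$ and $\Lambda$ from the proof of Lemma 3.3. Choose $n_j\ge2$ with $n_j\Theta_{n_j}\ge j8^j$. For each $j$, take the family in that lemma with $n=n_j$ and $\rho=2^{-j}/\Lambda$. We will select a member $(A_j,u_j)$ of each family and put
$$Ax=\tfrac12\sum_{j\ge1}2^{-j}U_j^*A_j(U_jQx),\qquad u=U^{-1}(u_j)_{j\ge1}.$$
For any such selection, $A$ is admissible and $u\in B_E$.

We make the selections while running the method. Let $z_i$ be the image under $Q$ of its $i$-th query. Put $z_i^j=U_jz_i$ for $i<n_j$, and $z_{n_j}^j=U_j\hat x_{n_j-1}$. At time $k$, in every family with $n_j\ge k$, choose $\omega_k$ so that
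$$z_1^j,\dots,z_k^j\in H_k.$$
Lemma 3.3(b) shows that this is possible. To answer the query, use $A^{(k)}$ in the families with $n_j>k$, and the already determined $A_j$ in the others. By Lemma 3.3(c), the later choices make these terms equal to those of the final operator. The series used in each answer converges: each family can be completed while keeping the current point in all the remaining sets $H_l$, and $\|A_jz\|\le2$ on $B_E$.

Fix $j$, and put $\hat x=\hat x_{n_j-1}$ and $y=\hat x+(u-\hat x)/32$. Every term $\langle A_l(U_ly),U_ly-u_l\rangle$ is nonnegative. Keeping only the term $l=j$ and using Lemma 3.3(d), we obtain
$$\operatorname{Gap}(\hat x)\ge\tfrac1{31}\langle Ay,y-u\rangle\ge\frac{c\,8^{-j}}{62\Lambda^2}\Theta_{n_j}\ge\frac{c\,j}{62\Lambda^2n_j}.$$
Thus $N\operatorname{Gap}(\hat x_N)$ is unbounded. □

**Corollary 3.1.** *An arbitrary Banach space $F$ has an equivalent 2-uniformly convex norm if and only if $\mathcal R_N(\ell_2(F))=O(1/N)$.*

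*Proof.* The space $\ell_2(F)$ is divisible, and (2.2) with $p=2$ passes to $\ell_2$-sums and to subspaces. □

We return to the common solution problem of [1]. The next proof combines Lemma 3.4 with the shrinking projection idea of [22].

**Theorem 3.3.** *Let $E$ be $p$-uniformly convex and uniformly smooth. Let $C\subset B_E$ be closed and convex, let $A$ be admissible, and let $S:E\to E$ be relatively nonexpansive. Suppose that $\Omega=VI(C,A)\cap F(S)\ne\emptyset$. For each $u\in E$, there is a deterministic method whose output after a total of $N$ evaluations of $A$ and $S$ satisfies*
$$\|\hat x_N-\Pi_\Omega u\|\to0\qquad\text{and}\qquad\operatorname{Gap}(\hat x_N)=O\big(t_N(E)^2\big).$$

*Proof.* **Step 1. A strongly convergent sequence.** Put $C_1=C$ and $z_k=\Pi_{C_k}u$. Let $v_k$ minimize $\langle Az_k,\cdot\rangle$ over $C$, and define
$$\Gamma_k=\langle Az_k,z_k-v_k\rangle,\qquad\vartheta_k=\min\{1,\Gamma_k/8\},\qquad y_k=z_k+\vartheta_k(v_k-z_k),$$
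$$C_{k+1}=\{w\in C_k:\langle Ay_k,y_k-w\rangle\ge0,\ \phi_p(w,Sz_k)\le\phi_p(w,z_k)\}.$$
These sets are closed and convex and contain $\Omega$. For $l\ge k$, Lemma 2.3 gives
$$d_p\|z_l-z_k\|^p\le\phi_p(z_l,u)-\phi_p(z_k,u).$$
The sequence $\phi_p(z_k,u)$ is nondecreasing and bounded. Hence $z_k$ converges to some $z\in\bigcap_kC_k$.

Since $\phi_p(z,Sz_k)\le\phi_p(z,z_k)\to0$, we have $Sz_k\to z$, and so $z\in F(S)$. Furthermore,
$$\tfrac12\vartheta_k\Gamma_k\le\vartheta_k\Gamma_k-4\vartheta_k^2\le\langle Ay_k,z_k-y_k\rangle\le\langle Ay_k,z_k-z\rangle\to0.$$
Thus $\Gamma_k\to0$ and $z\in VI(C,A)$. As $\phi_p(z_k,u)\le\phi_p(w,u)$ for all $w\in\Omega$, we conclude that $z=\Pi_\Omega u$.

**Step 2. A correction with the required rate.** At stage $k$, for $0\le j\le k$, put
$$\rho_j=4^{1-j},\qquad n_j=2^{k-j},\qquad\eta_j=36\rho_j^2t_{n_j}^2.$$
Apply Lemma 3.4 with $n=n_j$ on $C\cap B(z_k,\rho_j)$, taking $\psi=4\eta_j\|\cdot-z_k\|/\rho_j$. Accept its output $\bar y_j$ if $\|\bar y_j-z_k\|\le\rho_j/2$. The index $0$ is always accepted. The output of the stage is the accepted point with the largest index. These corrections use fewer than $2^{k+2}$ evaluations.

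If $\bar y_j$ is accepted and $w\in C$, then $w'=\bar y_j+(\rho_j/4)(w-\bar y_j)$ belongs to $C\cap B(z_k,\rho_j)$. Monotonicity and (2.1) give
$$\langle Aw,\bar y_j-w\rangle\le\frac4{\rho_j}\langle Aw',\bar y_j-w'\rangle\le\frac{20\eta_j}{\rho_j}\le2880\,t_{2^k}^2.$$

If $\|z-z_k\|\le\rho_j/4$, taking $w=z$ in Lemma 3.4 gives $\psi(\bar y_j)\le2\eta_j$, so $j$ is accepted. Each fixed $j$ is therefore accepted at all sufficiently late stages, and the stage outputs converge to $z$.

Let $\hat x_N$ be the output of the last completed stage, or $z_1$ if none is complete. For large $N$, the index of that stage satisfies $2^k\ge cN$ with an absolute $c>0$. The stated rate follows from (2.1). □

## 4. Illustrations

We compute the optimal rate in two families of spaces.

**Example 4.1.** Let $E=\ell_p$ or $E=L_p[0,1]$, with $2<p<\infty$. Clarkson's inequality [23] gives (2.2) with $c=1$, so $t_N\le N^{-1/p}$. If $e_1,\dots,e_N$ are disjointly supported unit vectors, the points $N^{-1/p}\sum_{i\le k}s_ie_i$ form a tree showing equality. Hence
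$$c(p)\,N^{-2/p}\le\mathcal R_N^{\rm ran}(E)\le\mathcal R_N(E)\le324\,N^{-2/p}.$$
For the space $L_5([-1,1])$ used in [1], the optimal order is $N^{-2/5}$.

In these spaces an explicit method attains the same order. Starting from $x_1\in C$, take
$$y_k=\Pi_CJ_p^{-1}(J_px_k-\zeta Ax_k),\qquad x_{k+1}=\Pi_CJ_p^{-1}(J_px_k-\zeta Ay_k).$$
Put $a=\|x_k-y_k\|$ and $b=\|y_k-x_{k+1}\|$. As in [7], the optimality conditions for the two projections, the three-point identity [1, Lemma 3.2] and Lemma 2.3 give
$$p\zeta\langle Ay_k,y_k-w\rangle\le\phi_p(w,x_k)-\phi_p(w,x_{k+1})+p\zeta ab-d_p(a^p+b^p),\quad w\in C.$$
By Young's inequality, the last two terms sum to $O(\zeta^{p/(p-2)})$. With $\zeta=N^{-(p-2)/p}$, the average of $y_1,\dots,y_N$ therefore has gap $O(N^{-2/p})$. By Theorem 3.1, no method improves this worst-case bound by more than a factor depending on $p$.

**Example 4.2.** Let $n_0\ge2$, and let $w(n)\ge1$ be nondecreasing for $n\ge n_0$. Assume that $\log w(n)/\log n$ is nonincreasing and less than $1$. Define $p_n\ge2$ by $n^{1-2/p_n}=w(n)$. Let $E_w$ be the $\ell_2$-sum of countably infinitely many copies of each space $\ell_{p_n}^n$, $n\ge n_0$. It is isometric to $\ell_2(E_w)$. We claim that
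$$t_N(E_w)^2=w(N)/N,\qquad N\ge n_0.$$

The tree of Example 4.1 in $\ell_{p_N}^N$ gives the lower bound. For the upper bound, we use Clarkson's inequality $\|x+y\|_p^p+\|x-y\|_p^p\le2(\|x\|_p^q+\|y\|_p^q)^{p-1}$, valid for $p\ge2$. Since $q\le2$, it implies
$$(\|x\|_p^p+\|d\|_p^p)^{2/p}\le\tfrac12\big(\|x+d\|_p^2+\|x-d\|_p^2\big).$$
For a dyadic martingale $(M_k)$ in $\ell_p^n$ with increments $d_k$, Jensen's inequality now gives
$$(\mathbb E\|M_{k-1}\|_p^2)^{p/2}+(\mathbb E\|d_k\|_p^2)^{p/2}\le(\mathbb E\|M_k\|_p^2)^{p/2}.$$
Summation and Hölder's inequality bound $\sum_{k\le N}\mathbb E\|d_k\|_p^2$ by $N^{1-2/p}\mathbb E\|M_N\|_p^2$. Comparison with the Euclidean norm gives the same bound with $n$ in place of $N$.

Our assumptions imply $\min\{n,N\}^{1-2/p_n}\le w(N)$ for every $n$. Summing over the blocks shows that an $\varepsilon$-tree of height $N$ in $B_{E_w}$ satisfies $N\varepsilon^2\le w(N)$. This proves the claim.

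Since $w(N)/N\to0$, the space $E_w$ is superreflexive, and its optimal rate has order $w(N)/N$. In particular, $(\log N)/N$ and $(\log\log N)/N$ are optimal rates of suitable spaces. These spaces admit the rate $O(N^{-1+\delta})$ for every $\delta>0$, but not $O(1/N)$.

## 5. Conclusion

Among divisible Banach spaces, the Hilbert space rate for Lipschitz monotone variational inequalities on bounded sets is attainable exactly in those with an equivalent 2-uniformly convex norm. In every superreflexive divisible space, the optimal rate is the square of the tree modulus, up to constants. Under the hypotheses of [1], with a bounded feasible set, the bound $O(t_N^2)$ is compatible with strong convergence to a common solution.

The general method is optimal in its number of evaluations, and we make no claim about the cost of its auxiliary problems. The lower bounds use divisibility. Some hypothesis is needed for the rate formula, since cutting-plane methods converge geometrically in finite dimensions [17]. We have not determined the optimal rate in general infinite-dimensional spaces that are not divisible.
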